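\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\IC}{\mathcal{I}C}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{\Large\bf Fractional impulsive differential hemivariational inequalities beyond the smallness condition, with an application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study an impulsive Caputo equation of order $\kappa\in(0,1)$ coupled to a hemivariational inequality. The existence and uniqueness theorem of Weng, Chen, Huang and O'Regan needs a smallness condition that makes the inequality strongly monotone. We replace it by sector conditions on the operator $M$ through which the solution of the inequality acts back on its own load. If the inequality is merely monotone, there is exactly one solution when the numerical range of $-M$ lies strictly inside the sector of half-angle $(1-\kappa)\pi/2$. Our statement of this result contains the earlier theorem. If the inequality comes from a coercive energy, however nonconvex, then for every initial value there is a solution that minimizes the energy at almost every time, provided the numerical range of $M$ lies strictly inside the sector of half-angle $\kappa\pi/2$. Both angles are optimal, and for invertible matrices $M$ we obtain necessary and sufficient conditions. A convergence result and an application to frictional contact are also given.

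\medskip
\noindent{\bf Keywords}: Fractional impulsive equation; Hemivariational inequality; Smallness condition; Numerical range; Frictional contact.

\medskip
\noindent\textbf{2020 AMS Subject Classification:} 34A08; 34A60; 47A12; 49J40; 74M15.

\section{Introduction}

Let $Y,Z_1,Z_2$ be real separable reflexive Banach spaces. Fix $0<\kappa<1$, $Q=[0,T]$ and $0=\tau_0<\tau_1<\dots<\tau_{m+1}=T$. Our data are $z_0\in Z_1$, jump maps $\Theta_j:Z_1\to Z_1$, and
$$f:Q\times Z_1\times Z_2\to Z_1,\quad A:Q\times Z_2\to Z_2^*,\quad N:Z_2\to Y,\quad J:Q\times Y\to\R,\quad g:Q\times Z_1\to Z_2^*.$$
The fractional impulsive differential hemivariational inequality (FIDHVI) asks for $z:Q\to Z_1$ and $y:Q\to Z_2$ with
$$
\begin{cases}
{}^{C}D_0^{\kappa}z(t)=f(t,z(t),y(t)),\quad t\ne\tau_j,\\
z(\tau_j^+)-z(\tau_j^-)=\Theta_j(z(\tau_j^-)),\quad j=1,\dots,m,\qquad z(0)=z_0,\\
\langle A(t,y(t)),v\rangle+J^{\circ}(t,Ny(t);Nv)\ge\langle g(t,z(t)),v\rangle,\quad\forall v\in Z_2.
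\end{cases}
$$
Let $m_A$ be the strong monotonicity constant of $A$ and $c_J$ the relaxed monotonicity constant of $\partial J$. Three cases arise.
\begin{itemize}
\item[(i)] Under the \emph{smallness condition}
\begin{equation}\label{small}
m_A>c_J\|N\|^2,
\end{equation}
the inequality determines $y$ as a Lipschitz function of $z$. This is the case treated by Weng, Chen, Huang and O'Regan \cite[Theorem 3.1]{W}. They also assume that $T$ is small, that $N$ is onto, and that $\|f\|$ is dominated by a function of $t$ alone.
\item[(ii)] If $m_A=c_J\|N\|^2$, the inequality is monotone, but it may have a continuum of solutions for a given $z$.
\item[(iii)] If $m_A<c_J\|N\|^2$, the solution set of the inequality may be nonconvex and may have no continuous selection. Then $z$ must solve a fractional differential inclusion with a discontinuous, nonconvex right-hand side.
\end{itemize}

Differential variational inequalities were studied systematically by Pang and Stewart \cite{PS}, and fractional hemivariational systems by Zeng, Liu and Mig\'orski \cite{ZLM}. The three additional assumptions in (i) can be removed by standard means, chiefly an exponentially weighted norm, and we claim no novelty for that. Such norms appear, for example, in the recent papers of Wu et al.\ \cite{Wu} and of Song, Zhang and Huang \cite{SZH}. These papers still impose conditions that, like \eqref{small}, make $y$ a Lipschitz function of $z$.

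Closest to case (ii) are the fractional index complementarity problems of Stewart and Wendt \cite{SW,St} and the Hilbert space theory of positive material laws \cite{PTW,Tr}. Closest to case (iii) is the theorem of Bressan, Cellina and Colombo \cite{BCC} on first order inclusions with a nonconvex, cyclically monotone right-hand side. Akagi and Nakajima \cite{AN} solve fractional gradient flows for differences of convex functions. Their subdifferentials have convex values, whereas a convex combination of solutions of our inequality need not solve it. Index methods for implicit equations \cite{BG} require zero-dimensional solution sets and do not select minimizers.

We treat cases (ii) and (iii) by using the coupling. To describe the results, take $f=By$ and $g=Cz$ with linear $B,C$ between Hilbert spaces, and put $M=CB$. Let $W(M)$ be the complex numerical range and $S_\alpha=\{\zeta\ne0:|\arg\zeta|<\alpha\}$. A coercivity condition at infinity, which follows from \eqref{small}, is assumed throughout.
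\begin{itemize}
\item In case (ii), there is exactly one solution if $\overline{W(-M)}\subset S_{(1-\kappa)\pi/2}$. Theorem \ref{T1} imposes this only in the degenerate directions. Under \eqref{small} there are none, so the theorem contains \cite[Theorem 3.1]{W}.
\item Let $A$ be a gradient and let the data be Lipschitz in time. If $\overline{W(M)}\subset S_{\kappa\pi/2}$, then for every value of $c_J$ there is a \emph{stable} solution, meaning that $y(t)$ minimizes the energy for a.e.\ $t$. This is Theorem \ref{T2}, our main result. It covers nonlinear $f$ and $g$. If the coupling is compact, it needs no relaxed monotonicity at all.
\item For invertible matrices $M$, unique solvability for all $J$ in case (ii) is equivalent to $W(-M)\subset\overline{S_{(1-\kappa)\pi/2}}$. Stable solvability for all $J$ is equivalent to $W(M)\subset S_{\kappa\pi/2}$ (Theorem \ref{T3}).
\end{itemize}
Uniqueness is false in case (iii); see Remark \ref{Rlast}. The last necessity statement concerns stable solutions and does not exclude other solutions.

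The discrete energy inequality behind Theorem \ref{T2} is the one used in \cite{BCC}. We combine it with Plancherel's theorem, as in the Popov criterion and the frequency domain theory of Volterra equations \cite{GLS,Po}. For $\kappa<1$ this gives a bound in $H^{(1-\kappa)/2}$, and hence enough compactness to pass to the limit without convexity. Theorem \ref{T1} is related in the same way to the circle criterion. The sector $S_{\kappa\pi/2}$ is also the instability sector in Matignon's theorem on linear equations \cite{Ma}.

Section 2 contains notation and estimates for the fractional integral. The three theorems are proved in Section 3. Section 4 deals with perturbations of $J$, and Section 5 with a contact problem.

\section{Preliminaries}

The letter $c$ denotes constants that may change from line to line. The space $\IC(Q;X)$ consists of the functions that are continuous off $\tau_1,\dots,\tau_m$ and are left continuous with right limits at these points. It carries the supremum norm $\|\cdot\|_\infty$. Hilbert spaces are identified with their duals. They are complexified whenever Fourier transforms or numerical ranges occur, and $(\cdot,\cdot)$ is linear in the first entry.

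Put $k(t)=t^{\kappa-1}/\Gamma(\kappa)$ for $t>0$ and $k(t)=0$ otherwise. We write $I^\kappa u=k*u$, where $u$ is extended by zero. We use Clarke's derivative $J^\circ$ and subdifferential $\partial J$ \cite{Cl}, and set
$$\cA(t,y)=A(t,y)+N^*\partial J(t,Ny).$$
Since $J^\circ(t,Ny;N\cdot)$ is the support function of the weakly compact convex set $N^*\partial J(t,Ny)$, the inequality in FIDHVI is equivalent to $g(t,z(t))\in\cA(t,y(t))$.

\begin{lemma}\label{Lsurj}(See \cite{NP,MOS} and \cite[Lemma 2.1]{W}.)
Let $A_0:Z_2\to Z_2^*$ be bounded, demicontinuous and monotone. Let $N$ be linear and compact, and let $J_0:Y\to\R$ be locally Lipschitz with $\partial J_0$ of at most linear growth. Then $A_0+N^*\partial J_0(N\cdot)$ is bounded and pseudomonotone. If it is coercive, it is onto.
\end{lemma}

We read the impulsive equation in the integral form used in \cite{W}:
\begin{equation}\label{int}
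z(t)=z_0+\sum_{0<\tau_j<t}\Theta_j(z(\tau_j))+I^\kappa u(t),\qquad t\in Q.
\end{equation}

\begin{definition}
A \emph{solution} of FIDHVI is a pair $(z,y)\in\IC(Q;Z_1)\times L^\infty(Q;Z_2)$ such that \eqref{int} holds with $u=f(\cdot,z,y)$ and $g(t,z(t))\in\cA(t,y(t))$ for a.e.\ $t$.
\end{definition}

We allow $y\in L^\infty$ because, without \eqref{small}, the equilibrium may have to jump between impulse times. Under \eqref{small} we shall recover $y\in\IC(Q;Z_2)$.

\begin{lemma}\label{Lbound}
Let the $\Theta_j$ be Lipschitz. Suppose $z\in\IC(Q;Z_1)$ satisfies \eqref{int} with $\|u(t)\|\le c_0(1+\sup_{t'\le t}\|z(t')\|)$. Then $\|z\|_\infty$, $\|u\|_\infty$ and the $\kappa$-H\"older constant of $I^\kappa u$ are bounded in terms of $c_0,z_0,\kappa,T$ and the $\Theta_j$.
\end{lemma}
\pf Choose $\sigma$ with $c_0\sigma^{-\kappa}\le1/2$ and put $\mu_j=\sup_{t\le\tau_{j+1}}e^{-\sigma t}\|z(t)\|$. Since $I^\kappa e^{\sigma t}\le\sigma^{-\kappa}e^{\sigma t}$,
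$$\mu_j\le\|z_0\|+\sum_{1\le i\le j}\|\Theta_i(z(\tau_i))\|+\tfrac12(1+\mu_j).$$
Induction on $j$ bounds $z$ and $u$. Finally, $\|I^\kappa u(t)-I^\kappa u(t')\|\le2\|u\|_\infty|t-t'|^\kappa/\Gamma(1+\kappa)$. \eop

For $0<\alpha<\pi/2$ and $\zeta\in\mathbb C$, define
$$\rho_\alpha(\zeta)=\sin\alpha\,\re\zeta-\cos\alpha\,|\im\zeta|=\min_\pm\re\big(e^{\pm\ii(\pi/2-\alpha)}\zeta\big).$$
Thus $S_\alpha=\{\rho_\alpha>0\}$. If $\rho_\alpha(\zeta)\ge0$, then $\re(e^{\ii\phi}\zeta)\ge\rho_\alpha(\zeta)$ for all $|\phi|\le\pi/2-\alpha$.

Let $\|\cdot\|_\sigma$ be the norm of $L^2(0,\infty;e^{-2\sigma t}dt)$, where $\sigma>0$. Young's inequality gives $\|I^\kappa u\|_\sigma\le\sigma^{-\kappa}\|u\|_\sigma$. If $u,p$ are bounded Hilbert-valued functions on $Q$ with Laplace transforms $\tilde u,\tilde p$, Plancherel's theorem gives
\begin{equation}\label{plan}
\int_0^\infty e^{-2\sigma t}(I^\kappa u,p)\,dt=\frac1{2\pi}\int_\R\zeta^{-\kappa}(\tilde u(\zeta),\tilde p(\zeta))\,d\xi,\qquad\zeta=\sigma+\ii\xi.
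\end{equation}
Note that $\zeta^{-\kappa}\in S_{\kappa\pi/2}$.

For a Hilbert-valued function $v$ on $\R$ and $0<\vartheta<1$, write $\Delta v=v(t)-v(t')$ and
$$[v]_\vartheta^2=c_\vartheta\iint_{\R^2}\frac{|\Delta v|^2}{|t-t'|^{1+2\vartheta}}\,dt\,dt',\qquad c_\vartheta^{-1}=\int_\R\frac{|e^{\ii t}-1|^2}{|t|^{1+2\vartheta}}\,dt.$$
Applying Plancherel's theorem to the increments of $v$ gives
\begin{equation}\label{four}
[v]_\vartheta^2=\frac1{2\pi}\int|\xi|^{2\vartheta}|\hat v|^2d\xi\quad(v\in L^2),\qquad
[v]_\vartheta^2=\frac1{2\pi}\int|\xi|^{2\vartheta-2}|\widehat{v'}|^2d\xi\quad(v'\in L^1).
\end{equation}
The first identity also holds when $|\cdot|^2$ is replaced on both sides by a bounded quadratic form. From now on,
$$s=(1-\kappa)/2.$$

\begin{lemma}\label{Lfour}
\begin{itemize}
\item[(a)] If $\mu$ vanishes outside $Q$ and has total variation at most $c_0$ on $\R$, then $\iint(|\Delta\mu|+|\Delta\mu|^2)|t-t'|^{-1-2s}dt\,dt'\le c(c_0,\kappa,T)$.
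\item[(b)] If $[a,b]\subset Q$ and $\chi'=k(\cdot-a)1_{(a,b)}$, then $[\chi]_{1-s}\le c(\kappa,T)$.
\item[(c)] If $u$ is a step function supported in $Q$ and $x=k*u$, then $x'\in L^1(\R)$, $\widehat{x'}=(\ii\xi)^{2s}\hat u$ and $[x]_{1-s}=[u]_s<\infty$.
\item[(d)] If $p$ is such a step function, $w'\in L^1(\R)$ and $[w]_{1-s}<\infty$, then $\int(w',p)\,dt=\frac1{2\pi}\int(\widehat{w'},\hat p)\,d\xi$. This number has modulus at most $[w]_{1-s}[p]_s$.
\end{itemize}
\end{lemma}
\pf (a) We have $|\Delta\mu|\le c_0$ and $\int|\mu(t+\iota)-\mu(t)|\,dt\le c\min\{|\iota|,1\}$, and $0<2s<1$.

(b) Fix $1<\varrho<\min\{2,1/(1-\kappa)\}$. Then $\chi'\in L^\varrho$ and $\chi$ is $\kappa$-H\"older. So $\int|\chi(t+\iota)-\chi(t)|^2dt$ is at most $c|\iota|^{\kappa(2-\varrho)+\varrho}$, and also at most $c|\iota|$. The claim follows from $\kappa(2-\varrho)+\varrho>1+\kappa=2(1-s)>1$.

(c) The derivative $x'$ is a finite sum of vector multiples of differences $k(\cdot-a)-k(\cdot-b)$. These are integrable because $\kappa<1$. The Laplace transform of $x'$ is $\zeta^{1-\kappa}\tilde u(\zeta)$. Let $\re\zeta\downarrow0$, and use \eqref{four} and (a).

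(d) By \eqref{four} and the Cauchy--Schwarz inequality, $\frac1{2\pi}\int|(\widehat{w'},\hat p)|\le[w]_{1-s}[p]_s$. So Fourier inversion applies at $\iota=0$ to the continuous integrable function $\iota\mapsto\int(w'(t+\iota),p(t))\,dt$. \eop

\section{Existence and uniqueness}

The following assumptions are in force throughout Sections 3 and 4.
\begin{itemize}
\item[(Hf)] $f$ and $g$ are continuous, $\|f(t,z,y)\|\le c(1+\|z\|+\|y\|)$ and $\|g(t,z)\|\le c(1+\|z\|)$.
\item[(HI)] Each $\Theta_j$ is Lipschitz.
\item[(HA)] $A(\cdot,y)$ is continuous. $A(t,\cdot)$ is bounded, demicontinuous and strongly monotone with constant $m_A>0$.
\item[(HN)] $N\in L(Z_2,Y)$ is compact.
\item[(HJ)]
\begin{itemize}
\item[(i)] $J(\cdot,x)$ is continuous and $J(t,\cdot)$ is locally Lipschitz;
\item[(ii)] $\|\xi\|\le m_J(1+\|x\|)$ for $\xi\in\partial J(t,x)$;
\item[(iii)] $\langle\xi,x\rangle\ge-d_J\|x\|^2-b_J\|x\|$ for $\xi\in\partial J(t,x)$, where $b_J,d_J\ge0$ and $a_0:=m_A-d_J\|N\|^2>0$;
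\item[(iv)] $\langle\xi_1-\xi_2,x_1-x_2\rangle\ge-c_J\|x_1-x_2\|^2$ for $\xi_i\in\partial J(t,x_i)$, where $c_J\ge0$.
\end{itemize}
\end{itemize}
Condition (HJ)(iii) restricts $J$ only at infinity. It holds with $d_J=0$ if $\partial J$ is bounded. Under \eqref{small} it follows from (ii) and (iv), with $d_J=c_J$ and $b_J=m_J$. We put
$$q(v)=m_A\|v\|^2-c_J\|Nv\|^2,$$
which may be negative. We begin with the static inclusion.

\begin{lemma}\label{Lstat}
\begin{itemize}
\item[(a)] If $w\in\cA(t,y)$, then $\langle w,y\rangle\ge a_0\|y\|^2-c\|y\|$.
\item[(b)] If $\xi\in\partial J(t,x)$, then $J(t,x')\ge J(t,x)+\langle\xi,x'-x\rangle-\frac{c_J}2\|x'-x\|^2$.
\item[(c)] Let $\tilde J$ satisfy (HJ) with the same $c_J$. If $\|y_1\|,\|y_2\|\le R$, $w_1\in\cA(t,y_1)$ and $w_2\in A(t,y_2)+N^*\partial\tilde J(t',Ny_2)$, then
$$q(y_1-y_2)\le\langle w_1-w_2,y_1-y_2\rangle+2\sup_{\|v\|\le R}|J(t,Nv)-\tilde J(t',Nv)|.$$
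\end{itemize}
\end{lemma}
\pf Part (a) follows from (HA) and (HJ)(iii). For (b), the derivative of $\theta\mapsto J(t,x+\theta(x'-x))$ is a.e.\ of the form $\langle\xi_\theta,x'-x\rangle$, with $\xi_\theta$ a subgradient at the corresponding point. By (HJ)(iv) it is at least $\langle\xi,x'-x\rangle-c_J\theta\|x'-x\|^2$. Integrate over $[0,1]$. For (c), add the inequalities (b) for $J$ at $Ny_1$ and for $\tilde J$ at $Ny_2$, and use (HA). \eop

\subsection{The monotone case}

\begin{itemize}
\item[(HD)] There are a Hilbert space $(H,|\cdot|)$, operators $P\in L(Z_2,H)$, $B\in L(H,Z_1)$, $C\in L(Z_1,H)$, a seminorm $|\cdot|_0$ on $Z_2$ and constants $L,\varepsilon>0$ such that, for all arguments,
\begin{itemize}
\item[(i)] $|v|_0^2\le q(v)$ and $\|v\|\le L(|v|_0+|Pv|)$;
\item[(ii)] $\|f(t,z_1,y_1)-f(t,z_2,y_2)-BP(y_1-y_2)\|\le L(\|z_1-z_2\|+|y_1-y_2|_0)$;
\item[(iii)] $|\langle g(t,z_1)-g(t,z_2),v\rangle-(C(z_1-z_2),Pv)|\le L\|z_1-z_2\|\,|v|_0$;
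\item[(iv)] $\rho_{(1-\kappa)\pi/2}(-(CBh,h))\ge\varepsilon|h|^2$ for all $h$ in the complexification of $H$.
\end{itemize}
\end{itemize}
Here $P$ records the directions in which strong monotonicity is lost. Suppose that \eqref{small} holds and that $f,g$ are Lipschitz in $(z,y)$ uniformly in $t$, as in \cite{W}. Then (HD) holds with $H=\{0\}$ and $|v|_0^2=(m_A-c_J\|N\|^2)\|v\|^2$.

\begin{lemma}\label{Lest}
Assume (HD). Let $(z_i,y_i)$, $i=1,2$, be bounded by $R$ and satisfy \eqref{int} with $u_i=f(\cdot,z_i,y_i)$. Suppose that, for some $\eta\in[0,1]$,
\begin{equation}\label{almost}
|y_1-y_2|_0^2\le\langle g(t,z_1)-g(t,z_2),y_1-y_2\rangle+\eta\quad\mbox{a.e.\ in }Q.
\end{equation}
Then, with $\beta=(\kappa/(2\kappa+1))^{m+1}$,
$$\|z_1-z_2\|_\infty+\|I^\kappa P(y_1-y_2)\|_{L^2(Q;H)}\le c(R)\,\eta^\beta.$$
\end{lemma}
\pf Fix $j\in\{0,\dots,m\}$. On $[0,\tau_{j+1}]$ put $v=y_1-y_2$, $p=Pv$ and $e=u_1-u_2-Bp$, and extend these functions by zero. Let $x=I^\kappa(Bp+e)$ and
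$$d=\sum_{1\le i\le j}\|\Theta_i(z_1(\tau_i))-\Theta_i(z_2(\tau_i))\|.$$
Then $\|z_1-z_2-x\|\le d$ on $[0,\tau_{j+1}]$. For $\sigma\ge1$ with $L\sigma^{-\kappa}\le1/2$, set
$$\Pi^2=\frac1{2\pi}\int|\zeta|^{-\kappa}|\tilde p(\zeta)|^2d\xi,\qquad\Upsilon=\big\||v|_0\big\|_\sigma,\qquad X=\Pi+\Upsilon+d.$$
Since $\|I^\kappa p\|_\sigma\le\sigma^{-\kappa/2}\Pi$, we have
$$\|x\|_\sigma\le\|B\|\sigma^{-\kappa/2}\Pi+\sigma^{-\kappa}\|e\|_\sigma,\qquad\|e\|_\sigma\le L(\|x\|_\sigma+d+\Upsilon).$$
Hence $\|x\|_\sigma\le c\sigma^{-\kappa/2}X$ and $\|e\|_\sigma\le cX$, with $c$ independent of $\sigma$.

By \eqref{almost} and (HD)(iii),
$$|v|_0^2\le(I^\kappa CBp,p)+(I^\kappa Ce,p)+L\|x\|\,|v|_0+c(d+\eta).$$
Integrate against $e^{-2\sigma t}$. By \eqref{plan} and (HD)(iv), the first term on the right contributes at most $-\varepsilon\Pi^2$. By \eqref{plan}, the second contributes at most $\sigma^{-\kappa/2}\|Ce\|_\sigma\Pi$. Therefore
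$$\Upsilon^2+\varepsilon\Pi^2\le c\sigma^{-\kappa/2}X^2+c(d+\eta).$$
Now fix $\sigma$ large. As $d$ is bounded, we obtain $X^2\le c(d+\eta)$.

The function $x$ is $\kappa$-H\"older and $x(0)=0$. On $[0,\tau_{j+1}]$ this gives $\sup\|x\|^{2+1/\kappa}\le c\int\|x\|^2dt\le c(d+\eta)$. Thus
$$\sup_{[0,\tau_{j+1}]}\|z_1-z_2\|+\Pi\le c(d+\eta)^{\kappa/(2\kappa+1)}.$$
We have $d=0$ for $j=0$, and $d\le c\sup_{[0,\tau_j]}\|z_1-z_2\|$ in general. Induction on $j$ finishes the proof. \eop

\begin{theorem}\label{T1}
Under (HD), FIDHVI has exactly one solution, for any $T>0$ and $z_0\in Z_1$. If $H=\{0\}$, then $y\in\IC(Q;Z_2)$ and the inequality holds at every $t\in Q$.
\end{theorem}
\pf \emph{Uniqueness.} Two solutions satisfy \eqref{almost} with $\eta=0$, by Lemma \ref{Lstat}(c). Lemma \ref{Lest} and the injectivity of $I^\kappa$ give $z_1=z_2$ and $Py_1=Py_2$. Then \eqref{almost} gives $|y_1-y_2|_0=0$, so $y_1=y_2$.

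\emph{Regularization.} Let $0<\eta\le1$. By (HD)(i), the operator $\cA(t,\cdot)+\eta P^*P$ is strongly monotone, with some constant $c_\eta>0$. It is onto by Lemma \ref{Lsurj}. Its inverse $\mathcal R_\eta(t,\cdot)$ is therefore Lipschitz, uniformly in $t$. Let $t_n\to t$, $y_n=\mathcal R_\eta(t_n,w)$ and $y=\mathcal R_\eta(t,w)$. These points lie in a ball of some radius $R$, and Lemma \ref{Lstat}(c) gives
$$c_\eta\|y_n-y\|^2\le2R\|A(t_n,y)-A(t,y)\|+2\sup_{\|v\|\le R}|J(t_n,Nv)-J(t,Nv)|.$$
The supremum tends to zero, because $N$ is compact and the $J(t_n,\cdot)$ converge pointwise and are equi-Lipschitz on bounded sets. So $\mathcal R_\eta$ is continuous.

The map $(t,z)\mapsto f(t,z,\mathcal R_\eta(t,g(t,z)))$ is thus continuous and Lipschitz in $z$. We solve \eqref{int} with this right-hand side on $[0,\tau_1]$, $(\tau_1,\tau_2]$, and so on. At each stage the jumps and the earlier part of the integral are known. What remains is a contraction for the norm $\sup e^{-\sigma t}\|z(t)\|$ with $\sigma$ large. We obtain $z_\eta\in\IC(Q;Z_1)$ and $y_\eta=\mathcal R_\eta(\cdot,g(\cdot,z_\eta))\in\IC(Q;Z_2)$. If $H=\{0\}$, this pair solves FIDHVI and the proof is complete.

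\emph{Passage to the limit.} Lemma \ref{Lstat}(a) gives $\|y_\eta\|\le c(1+\|z_\eta\|)$. By Lemma \ref{Lbound}, the pairs are bounded uniformly in $\eta$. The pairs with parameters $\eta,\eta'$ satisfy \eqref{almost} with error $c(\eta+\eta')$. Hence $z_\eta\to z$ uniformly, and $|y_\eta-y_{\eta'}|_0\to0$ uniformly as $\eta,\eta'\to0$.

Along a sequence, $y_\eta\rightharpoonup y$ in $L^2(Q;Z_2)$, where $y$ is bounded. Weak lower semicontinuity gives $\int|y_\eta-y|_0^2\,dt\to0$. By (HD)(ii), the uniformly bounded functions $f(\cdot,z_\eta,y_\eta)$ converge weakly in $L^2$ to $f(\cdot,z,y)$. So \eqref{int} holds in the limit.

It remains to apply Minty's argument. The functions $w_\eta=g(\cdot,z_\eta)-\eta P^*Py_\eta\in\cA(\cdot,y_\eta)$ converge uniformly to $w=g(\cdot,z)$. Put $y^*=\mathcal R_1(\cdot,w+P^*Py)$, so that $w+P^*P(y-y^*)\in\cA(\cdot,y^*)$. Then
$$\int_Q\langle w_\eta-w-P^*P(y-y^*),y_\eta-y^*\rangle\,dt\ge\int_Q|y_\eta-y^*|_0^2\,dt.$$
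In the limit, $-\int|P(y-y^*)|^2\ge\int|y-y^*|_0^2$. Hence $y=y^*$ and $w\in\cA(\cdot,y)$ a.e. \eop

\subsection{The nonmonotone case}

We now allow any $c_J$, and assume that the inequality has an energy.
\begin{itemize}
\item[(HE)] $A(t,\cdot)$ is the G\^ateaux derivative of a function $\Phi(t,\cdot)$. The energy $E(t,y)=\Phi(t,y)+J(t,Ny)$ is Lipschitz in $t$, uniformly for $y$ in bounded sets.
\end{itemize}
Any external load that is Lipschitz in $t$ can be included in $A$. We call $y$ an \emph{$\eta$-minimizer at $(t,w)$} if
$$E(t,y)-\langle w,y\rangle\le E(t,v)-\langle w,v\rangle+\eta,\qquad\forall v\in Z_2,$$
and a \emph{minimizer} if $\eta=0$. A solution is \emph{stable} if $y(t)$ is a minimizer at $(t,g(t,z(t)))$ for a.e.\ $t$. This is the global stability of \cite{MR}, with no dissipation.

\begin{lemma}\label{Lmin}
Assume (HE). Parts (a) and (b) do not use (HJ)(iv).
\begin{itemize}
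\item[(a)] $E$ is continuous, bounded on bounded sets, and sequentially weakly lower semicontinuous in $y$. Minimizers exist at every $(t,w)$. They satisfy $w\in\cA(t,y)$ and $\|y\|\le c(1+\|w\|)$.
\item[(b)] For $w,w'$ in a bounded set, a minimizer at $(t',w')$ is a $c(|t-t'|+\|w-w'\|)$-minimizer at $(t,w)$.
\item[(c)] If $y_i$ is an $\eta_i$-minimizer at $(t,w_i)$, then $q(y_1-y_2)\le2\langle w_1-w_2,y_1-y_2\rangle+4(\eta_1+\eta_2)$.
\end{itemize}
\end{lemma}
\pf (a) Each $E(t,\cdot)$ is Lipschitz on bounded sets, $\Phi(t,\cdot)$ is convex, and $N$ is compact. With (HE) this gives the first sentence. Integrating Lemma \ref{Lstat}(a) along a ray gives $E(t,y)\ge E(t,0)+\frac{a_0}2\|y\|^2-c\|y\|$, so minimizers exist. Difference quotients at a minimizer give $\langle A(t,y)-w,v\rangle+J^\circ(t,Ny;Nv)\ge0$ for all $v$. The bound then follows from Lemma \ref{Lstat}(a).

(b) The minimizers of both functionals lie in a fixed ball. On that ball the functionals differ by at most $c(|t-t'|+\|w-w'\|)$.

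(c) Let $\bar y=(y_1+y_2)/2$. Strong convexity of $\Phi$ and Lemma \ref{Lstat}(b) at $N\bar y$ give
$$\tfrac14q(y_1-y_2)\le E(t,y_1)+E(t,y_2)-2E(t,\bar y).$$
Comparing each $y_i$ with $\bar y$ bounds the right side by $\frac12\langle w_1-w_2,y_1-y_2\rangle+\eta_1+\eta_2$. \eop

Our assumption on the coupling is the following.
\begin{itemize}
\item[(HS)]
\begin{itemize}
\item[(i)] $Z_1$ and $H$ are separable Hilbert spaces, $P\in L(Z_2,H)$, and
$$f(t,z,y)=F(t,z,Py),\qquad g(t,z)=P^*G(t,z).$$
The maps $F:Q\times Z_1\times H\to Z_1$ and $G:Q\times Z_1\to H$ are Lipschitz on bounded sets.
\item[(ii)] For each $R>0$ there are $r,\varepsilon,K>0$, $\lambda\ge0$ and a self-adjoint $D\in L(H)$ with $(DPv,Pv)\le\lambda q(v)$ on $Z_2$, such that the following holds. For every $t_*\in Q$ and $\|z_*\|\le R$ there are $B\in L(H,Z_1)$, $C\in L(Z_1,H)$ and $l_1,l_2\ge0$, with $\|B\|,\|C\|,l_1,l_2\le K$, having these properties.

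If $|t-t_*|\le r$ and $\|z-z_*\|\le r$, then $F(t,z,\cdot)-B$ is $l_1$-Lipschitz on $\{|p|\le R\}$, and $G(t,\cdot)-C$ is $l_2$-Lipschitz on the closed ball of radius $r$ about $z_*$. For all complex $h$,
\begin{equation}\label{sector}
\rho_{\kappa\pi/2}((CBh,h))+(Dh,h)\ge\big(\varepsilon+l_1\|C\|+l_2\|B\|+l_1l_2\big)|h|^2.
\end{equation}
\end{itemize}
\end{itemize}

\begin{remark}
The choice $D=0$, $\lambda=0$ is always allowed, and then $c_J$ does not enter (HS). For example, let $F=F_0(t,z)+B(t,z)p$, and let $G_z$ be uniformly continuous on bounded sets. Then $l_1,l_2\to0$ as $r\to0$. So it suffices that $\rho_{\kappa\pi/2}((G_zBh,h))\ge\varepsilon_R|h|^2$ for $t\in Q$ and $\|z\|\le R$, with some $\varepsilon_R>0$. This feedback may be arbitrarily weak.

The operator $D$ makes use of whatever monotonicity is left. Let $Y$ and $Z_2=H$ be Hilbert spaces, $P=I$ and $D=\lambda(m_AI-c_JN^*N)$. Under \eqref{small}, condition (HS)(ii) holds for all $F,G$ as in (i): take $B=C=0$ and $\lambda$ large. In general this $D$ relaxes \eqref{sector} wherever $q(h)>0$. This use of a multiplier is Yakubovich's S-procedure \cite{PT}.
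\end{remark}

In the rest of this subsection we assume (HE) and (HS). \emph{If $P$ is compact and (HS) holds with $D=0$ and $\lambda=0$, then (HJ)(iv) may be omitted.}

We use an explicit scheme. Take a partition of $Q$ that contains all the $\tau_j$. On its successive cells $(t_i,t_{i+1}]$ put $z^i=z(t_i^+)$, choose any minimizer $y^i$ at $(t_i,g(t_i,z^i))$, and set
\begin{equation}\label{scheme}
y=y^i,\qquad u=f(t_i,z^i,y^i).
\end{equation}
Here $z$ is defined by \eqref{int}, so $z^i$ depends only on earlier cells. By Lemmas \ref{Lmin}(a) and \ref{Lbound}, there is an $R$, independent of the partition, that bounds $z$, $y$, $Py$ and $u$.

\begin{lemma}\label{Lkey}
There is a coarse partition of $Q$, containing the $\tau_j$, with the following property. Divide each of its intervals into $n$ equal cells, and let $(z_n,y_n,u_n)$ be given by \eqref{scheme}. Then $[1_QPy_n]_s\le c$, with $c$ independent of $n$.
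\end{lemma}
\pf Take $r\le1$, $\varepsilon,K,\lambda,D$ from (HS) for the above $R$. Let $L$ be a Lipschitz constant of $F$ and $G$ for $\|z\|\le R+1$ and $|p|\le R$. Choose the coarse mesh size $\ell\le r$ so small that $\omega=\ell^\kappa/\Gamma(1+\kappa)$ satisfies
\begin{equation}\label{mesh}
2R\omega\le r,\qquad L\omega\le\tfrac12,\qquad4L^2(\lambda+K)\omega\le\varepsilon/2.
\end{equation}
Fix a coarse interval $(a,b]$, with nodes $t_i=a+i\iota$, where $\iota=(b-a)/n$. Put $u=1_{(a,b]}u_n$, $p=1_{(a,b]}Py_n$ and $x=k*u$ on $\R$. By the triangle inequality it is enough to bound $[p]_s$. The seminorms $[\cdot]_s$ of all step functions below are finite, so they may be absorbed.

\emph{Step 1: the memory term.} On $(a,b]$ we have $z_n=\psi+x$, where $\psi(t)$ is a constant plus $\int_0^ak(t-t')u_n(t')\,dt'$. Thus $\psi(a)=z_n(a^+)=:z_*$ and $\|\psi'(t)\|\le Rk(t-a)$.

Let $\bar t$ be the point of $[a,b]$ nearest to $t\in\R$, and put $\chi(t)=(\bar t-a)^\kappa/\Gamma(1+\kappa)$. Then
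\begin{equation}\label{memory}
|\bar t-\bar t'|+\|\psi(\bar t)-\psi(\bar t')\|\le c|\Delta\chi|,\qquad\|\psi(\bar t)+x(t)-z_*\|\le2R\omega\le r.
\end{equation}
Take $B,C,l_1,l_2$ from (HS) at $(a,z_*)$. Define on $\R$
$$w(t)=G(\bar t,\psi(\bar t)+x(t)),\qquad e_1=u-Bp,\qquad e_2=w-Cx.$$
By \eqref{memory}, $|\Delta e_2|\le l_2\|\Delta x\|+c|\Delta\chi|$. Lemma \ref{Lfour}(b),(c) shows that $e_2$ and $w$ are absolutely continuous with derivatives in $L^1(\R)$, and that
\begin{equation}\label{e2}
[e_2]_{1-s}\le l_2[u]_s+c.
\end{equation}

\emph{Step 2: the energy inequality.} The function $V(t,h)=\max_y\{(h,Py)-E(t,y)\}$ is bounded on bounded subsets of $Q\times H$. For $i<n$, the point $y^i$ attains the maximum at $(t_i,w(t_i))$. Using it as a competitor at the next node, we get from (HE)
$$V(t_{i+1},w(t_{i+1}))\ge V(t_i,w(t_i))+(w(t_{i+1})-w(t_i),Py^i)-c\iota.$$
Summing over $i$ gives
\begin{equation}\label{energy}
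\int_\R(w',p)\,dt\le c.
\end{equation}

\emph{Step 3: lower order terms.} Put $k_j=\int_{(j-1)\iota}^{j\iota}k\,dt$ and $\bar x=\sum_{j=1}^nk_ju(\cdot-j\iota)$. Then $\bar x=x(t_i)$ on $(t_i,t_{i+1}]$ for $0\le i<n$, and $[\bar x]_s\le\omega[u]_s$. Let $\mu=1+\chi(t_i)$ on these cells and $\mu=0$ outside $(a,b]$. Its total variation is bounded independently of $n$. For all $t,t'\in\R$,
\begin{align*}
\|\Delta u\|&\le L|\Delta p|+L\|\Delta\bar x\|+c|\Delta\mu|,\\
\|\Delta e_1\|&\le l_1|\Delta p|+L\|\Delta\bar x\|+c|\Delta\mu|,\\
(D\Delta p,\Delta p)&\le2\lambda L\|\Delta\bar x\|\,|\Delta p|+c|\Delta\mu|.
\end{align*}
To check these, note that the left sides vanish if both points are outside $(a,b]$. If exactly one is outside, the left sides are bounded and $|\Delta\mu|\ge1$. Suppose the points lie in cells $i$ and $j$. The first two inequalities then follow from \eqref{scheme} and \eqref{memory}. The third is trivial if $D=0$. Otherwise it follows from Lemma \ref{Lmin}(b),(c), which gives
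$$q(y^i-y^j)\le2(w(t_i)-w(t_j),\Delta p)+c|t_i-t_j|,$$
together with $|w(t_i)-w(t_j)|\le L\|\Delta\bar x\|+c|\Delta\mu|$ and $|t_i-t_j|\le c|\Delta\mu|$.

Now integrate the three inequalities, using Lemma \ref{Lfour}(a). Since $L\omega\le1/2$, the first gives $[u]_s\le2L[p]_s+c$. Hence $[\bar x]_s\le2L\omega[p]_s+c$. The other two then give
\begin{gather}
[e_1]_s\le(l_1+2L^2\omega)[p]_s+c,\qquad[u]_s\le(\|B\|+l_1+2L^2\omega)[p]_s+c,\label{e1}\\
\frac1{2\pi}\int|\xi|^{2s}(D\hat p,\hat p)\,d\xi\le4\lambda L^2\omega[p]_s^2+c[p]_s+c.\label{Dest}
\end{gather}

\emph{Step 4: the sector condition.} We have $w=Cx+e_2$ and $u=Bp+e_1$. By Lemma \ref{Lfour}(c),(d),
$$\int(w',p)\,dt\ge\frac1{2\pi}\int\re\big((\ii\xi)^{2s}(CB\hat p,\hat p)\big)\,d\xi-\|C\|[e_1]_s[p]_s-[e_2]_{1-s}[p]_s.$$
Since $(\ii\xi)^{2s}=|\xi|^{2s}e^{\pm\ii(\pi/2-\kappa\pi/2)}$, the integrand on the right is at least $|\xi|^{2s}\rho_{\kappa\pi/2}((CB\hat p,\hat p))$. Insert \eqref{sector}, \eqref{e2}, \eqref{e1} and \eqref{Dest}. The terms $(l_1\|C\|+l_2\|B\|+l_1l_2)[p]_s^2$ cancel, and we obtain
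$$\int(w',p)\,dt\ge\big(\varepsilon-4L^2(\lambda+K)\omega\big)[p]_s^2-c[p]_s-c.$$
By \eqref{mesh} and \eqref{energy}, $[p]_s\le c$. \eop

\begin{lemma}\label{Lcomp}
Let $(z_n,y_n,u_n)$ be uniformly bounded, with $(z_n,u_n)$ satisfying \eqref{int} and $[1_QPy_n]_s\le c_1$. Let $\eta_n\to0$. Suppose that, for a.e.\ $t$, we have $\|u_n(t)-f(t,z_n(t),y_n(t))\|\le\eta_n$ and $y_n(t)$ is an $\eta_n$-minimizer at $(t,g(t,z_n(t)))$. Then there is a stable solution $(z,y)$ with $[1_QPy]_s\le c_1$ such that, along a subsequence, $z_n\to z$ uniformly and $Py_n\to Py$ in $L^2(Q;H)$.
\end{lemma}
\pf Put $p_n=Py_n$. For each $h\in H$, the functions $(p_n,h)$ are bounded in $H^s(0,T)$, hence precompact in $L^2$. A diagonal argument over a countable dense set of $h$ gives a subsequence with $p_n(t)\rightharpoonup p(t)$ for a.e.\ $t$. Let
$$\varphi(t)=\limsup_{n,n'\to\infty}\|z_n(t)-z_{n'}(t)\|.$$
We claim that
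\begin{equation}\label{claim}
\limsup_n|p_n(t)-p(t)|\le c\varphi(t)\quad\mbox{for a.e.\ }t.
\end{equation}
If $P$ is compact, the left side is zero. Otherwise fix $t$, and pass to a subsequence that realizes the upper limit and along which $Ny_n(t)$ converges. At this $t$, Lemma \ref{Lmin}(c) gives
$$m_A\|y_n-y_{n'}\|^2\le c_J\|N(y_n-y_{n'})\|^2+c\|z_n-z_{n'}\|\,\|y_n-y_{n'}\|+4(\eta_n+\eta_{n'}).$$
So $\limsup_{n,n'}\|y_n-y_{n'}\|\le c\varphi(t)$ along it. Since $|p_n-p|\le\liminf_{n'}|p_n-p_{n'}|$, the claim follows.

By \eqref{claim}, $\limsup_{n,n'}\|u_n(t)-u_{n'}(t)\|\le c\varphi(t)$ a.e. Fatou's lemma in \eqref{int} yields
$$\varphi(t)\le c\sum_{0<\tau_j<t}\varphi(\tau_j)+cI^\kappa\varphi(t).$$
The weighted estimate in the proof of Lemma \ref{Lbound}, applied on successive intervals, gives $\varphi=0$. Thus $z_n\to z$ pointwise. The convergence is uniform, because the $z_n$ are equicontinuous between impulse times. By \eqref{claim}, $p_n\to p$ a.e.\ and in $L^2$. Hence $[1_Qp]_s\le c_1$, and \eqref{int} holds with $u=F(\cdot,z,p)$.

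Let $\mathcal M(t)$ be the set of minimizers $v$ at $(t,g(t,z(t)))$ with $Pv=p(t)$. For a.e.\ $t$ it contains every weak cluster point of $y_n(t)$, by lower semicontinuity, so it is nonempty. Its graph is measurable, since $E$ is continuous and minimality can be tested on a countable dense set. The von Neumann--Aumann theorem \cite[Theorem III.22]{CV} states that a multifunction with nonempty values and measurable graph, from a complete $\sigma$-finite measure space to a Polish space, has a measurable selection. Let $y$ be such a selection of $\mathcal M$. By Lemma \ref{Lmin}(a), $y$ is bounded and $(z,y)$ is a stable solution. \eop

\begin{theorem}\label{T2}
Assume (HE) and (HS). For every $T>0$ and $z_0\in Z_1$, FIDHVI has a stable solution with
$$Py\in H^{(1-\kappa)/2}(0,T;H).$$
Condition \eqref{small} is not required. If $P$ is compact and (HS) holds with $D=0$ and $\lambda=0$, then (HJ)(iv) is not required either.
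\end{theorem}
\pf Take the approximations of Lemma \ref{Lkey}. On each cell, $|t-t_i|+\|z_n(t)-z^i\|\le cn^{-\kappa}$ by Lemma \ref{Lbound}. By (HS)(i) and Lemma \ref{Lmin}(b), Lemma \ref{Lcomp} applies with $\eta_n=cn^{-\kappa}$. \eop

\subsection{Optimality of the two sectors}

Let all spaces be $\R^d$, and take $A=N=I$, $f=My$, $g=z$, $z_0=0$ and $\Theta_j=0$. Then FIDHVI reads
\begin{equation}\label{model}
z=I^\kappa My,\qquad z(t)\in y(t)+\partial J(t,y(t)),
\end{equation}
and \eqref{small} means $c_J<1$. We identify $\R^2$ with $\mathbb C$, so that $e^{\ii\theta}$ is the rotation by $\theta$.

\begin{lemma}\label{Lalg}
Let $M$ be a real invertible matrix with $W(M)\not\subset S_\alpha$, where $0<\alpha<\pi/2$. Then there is an injective linear map $U$ from $\R$ or $\R^2$ to $\R^d$ such that $M_0=U^{\top}MU$ has one of the following forms:
\begin{itemize}
\item[(a)] $M_0=-1$ on $\R$;
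\item[(b)] $M_0=e^{\ii\theta}$ with $\alpha\le\theta<\pi/2$;
\item[(c)] $M_0=\ii+M_1$, where $\|M_1\|$ can be made as small as we wish by the choice of $U$.
\end{itemize}
Case (c) holds whenever the symmetric part of $M$ is positive semidefinite and singular.
\end{lemma}
\pf Let $M_s$ and $M_a$ be the symmetric and skew parts of $M$. If $M_s$ has a negative direction, we have (a).

Suppose $M_s\ge0$ and $M_sb=0$ with $b\ne0$. Then $M_ab\ne0$, so there is $a$ with $(M_aa,b)=1$. Let $U$ have columns $\eta a$ and $b/\eta$. Then $M_0=\ii+O(\eta^2)$, which is (c).

Finally suppose $M_s>0$, and take $h=a+\ii b\ne0$ with $(Mh,h)\notin S_\alpha$. Then
$$2|(M_aa,b)|\ge\tan\alpha\,\big((M_sa,a)+(M_sb,b)\big)>0.$$
Choose an $M_s$-orthonormal basis $e_1,e_2$ of the span of $a,b$ with $(M_ae_1,e_2)=\tan\theta$, where $0<\theta<\pi/2$. The left side above is at most $\tan\theta\,((M_sa,a)+(M_sb,b))$, so $\theta\ge\alpha$. The columns $\sqrt{\cos\theta}\,e_1$ and $\sqrt{\cos\theta}\,e_2$ give (b). \eop

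\begin{theorem}\label{T3}
Let $M$ be a real invertible $d\times d$ matrix, and let $T>0$.
\begin{itemize}
\item[(i)] Problem \eqref{model} has exactly one solution for every $J$ satisfying (HJ) with $c_J=1$ if and only if $W(-M)\subset\overline{S_{(1-\kappa)\pi/2}}$.
\item[(ii)] Problem \eqref{model} has a stable solution for every $J$ satisfying (HJ) and (HE) if and only if $W(M)\subset S_{\kappa\pi/2}$.
\end{itemize}
\end{theorem}
\pf (i) \emph{Sufficiency.} The symmetric part of $-M$ is positive semidefinite. It is nonsingular, since otherwise Lemma \ref{Lalg}(c) would give points of $W(-M)$ with argument near $\pi/2$. So $0\notin W(M)$, and $\re(\zeta^{-\kappa}(Mh,h))<0$ whenever $h\ne0$ and $\re\zeta>0$. The difference $v$ of the $y$-components of two solutions satisfies $(I^\kappa Mv,v)\ge0$ a.e. By \eqref{plan}, $v=0$.

For existence, apply Theorem \ref{T1} with $B=M-\eta I$, $C=P=I$ and $|\cdot|_0=0$. The solutions are bounded uniformly for $0<\eta\le1$. Along a sequence $\eta\to0$, the $y_\eta$ converge weakly in $L^2$, and the $z_\eta$ converge uniformly by the Arzel\`a--Ascoli theorem. The Minty argument in the proof of Theorem \ref{T1} shows that the limit solves \eqref{model}.

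\emph{Necessity.} If the inclusion fails, Lemma \ref{Lalg} applies to $-M$ with some $\alpha>(1-\kappa)\pi/2$. For $\re\mu>0$ we have $I^\kappa t^\mu=\gamma_\mu t^{\mu+\kappa}$, where
$$\gamma_\mu=\Gamma(1+\mu)/\Gamma(1+\mu+\kappa)\sim\mu^{-\kappa}\quad\mbox{as }|\mu|\to\infty.$$
In case (a), take $\mu=1$. In cases (b) and (c), with $\theta=\pi/2$ in (c), choose $\phi\in(0,\kappa\pi/2)$ with $\theta+\phi>\pi/2$. Then take $\mu$ with argument $-\phi/\kappa$ and with modulus so large that $\re(-e^{\ii\theta}\gamma_\mu)>0$. In case (c), choose $U$ afterwards so that $\|M_1\|\,|\gamma_\mu|$ is less than this real part.

In every case, $y=U(t^\mu)$ and $z=I^\kappa My$ satisfy
$$(z,y)\ge c_1t^{2\re\mu+\kappa},\qquad|z|\le ct^{\re\mu+\kappa},$$
with $c_1>0$. The matrix $\Psi(t)=zz^{\top}/(z,y)$ is positive semidefinite and satisfies $\Psi y=z$. It is $O(t^\kappa)$, so it extends continuously to $t=0$. Take $R\ge\max|y|$ and
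$$J(t,x)=\tfrac12(\Psi(t)x,x)+\tfrac12(|x|-R)_+^2-\tfrac12|x|^2.$$
This $J$ satisfies (HJ) with $c_J=1$ and $d_J=0$. Both $(z,y)$ and $(0,0)$ solve \eqref{model}.

(ii) Sufficiency follows from Theorem \ref{T2}, because $W(M)$ is compact. Suppose $W(M)\not\subset S_{\kappa\pi/2}$, and take $U$ from Lemma \ref{Lalg} with $\alpha=\kappa\pi/2$. In case (c), require $\|M_1\|<\cos(\kappa\pi/2)$. Write $x\in\R^d$ as $Ua+b$, with $b$ orthogonal to the range of $U$. Define
$$E(x)=\phi(|a|)+|b|+\tfrac12|b|^2,\qquad
\phi(r)=\begin{cases}\frac14-\frac12r^2,&r\le\frac12,\\ \frac12(r-1)^2,&r\ge\frac12.\end{cases}$$
This is the sum of a $C^{1,1}$ function and a convex function, with subgradients of linear growth. Each $\xi\in\partial E(x)$ satisfies $(\xi,x)\ge|a|^2+|b|^2-|a|$. Hence $J=E-\frac12|\cdot|^2$ satisfies (HJ) and (HE).

Suppose $(z,y)$ is a stable solution, and choose $T'>0$ with $|z|\le1$ on $[0,T']$. Put $w=U^{\top}z$ and write $y=Ua+b$. For a.e.\ $t\le T'$, minimality gives $b=0$, and $a$ minimizes $\phi(|a|)-(w,a)$. Consequently
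$$a\ne0,\qquad\bar aw\in[0,\infty),\qquad w=M_0I^\kappa a.$$
Extend $a$ by zero beyond $T'$, and put $\Xi=\int_0^{T'}e^{-2t}\bar aw\,dt\in[0,\infty)$. By \eqref{plan} with $\sigma=1$,
$$\Xi_0:=\int e^{-2t}\bar a\,I^\kappa a\,dt=\frac1{2\pi}\int\zeta^{-\kappa}|\tilde a|^2d\xi\in S_{\kappa\pi/2}.$$
In cases (a) and (b), $\Xi=e^{\ii\theta}\Xi_0$ with $\kappa\pi/2\le\theta\le\pi$. Such a number is not in $[0,\infty)$, a contradiction.

In case (c), put $\Pi^2=\frac1{2\pi}\int|\zeta|^{-\kappa}|\tilde a|^2d\xi>0$. Write $M_1a=r_1a+r_2\bar a$, where $|r_1|+|r_2|=\|M_1\|$. The Laplace transform of $\bar a$ has modulus $|\tilde a(\bar\zeta)|$. So \eqref{plan} and the Cauchy--Schwarz inequality give $|\Xi-\ii\Xi_0|\le\|M_1\|\Pi^2$. Hence
$$\im\Xi\ge\big(\cos(\kappa\pi/2)-\|M_1\|\big)\Pi^2>0,$$
which is again a contradiction. \eop

\begin{remark}\label{Rlast}
Uniqueness cannot be added to Theorem \ref{T2}. In \eqref{model} take $d=1$, $M=1$ and $J(x)=c_J\cos x$ with any $c_J>1$. If $(z,y)$ is a stable solution, so is $(-z,-y)$. They differ, because $0$ is not a minimizer for the load $0$.
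\end{remark}

\section{A convergence result}

Let $J_\delta$, $\delta>0$, satisfy the same parts of (HJ) as $J$, with the same constants. In \cite{W} the subgradients of $J_\delta$ are required to be uniformly close to those of $J$. We need only convergence of the values.
\begin{itemize}
\item[(HJ$^*$)] For each $R>0$, $V_R(\delta):=\sup\{|J_\delta(t,Nv)-J(t,Nv)|:t\in Q,\ \|v\|\le R\}\to0$ as $\delta\to0$.
\end{itemize}

\begin{theorem}\label{T4}
Assume (HJ$^*$).
\begin{itemize}
\item[(i)] Under (HD), let $(z_\delta,y_\delta)$ and $(z,y)$ be the solutions for $J_\delta$ and $J$. For some $R$ and all small $\delta$,
$$\|z_\delta-z\|_\infty+\operatorname*{ess\,sup}_Q|y_\delta-y|_0^2\le cV_R(\delta)^\beta,$$
with $\beta$ as in Lemma \ref{Lest}. Moreover $y_\delta\rightharpoonup y$ in $L^2(Q;Z_2)$, and $y_\delta\to y$ uniformly if $H=\{0\}$.
\item[(ii)] Assume (HS), and let (HE) hold for $J$ and the $J_\delta$ with constants independent of $\delta$. Let $(z_\delta,y_\delta)$ be stable solutions constructed as in Theorem \ref{T2}. Every sequence $\delta\to0$ has a subsequence along which $z_\delta\to z$ uniformly and $Py_\delta\to Py$ in $L^2(Q;H)$, where $(z,y)$ is a stable solution for $J$.
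\end{itemize}
\end{theorem}
\pf In both cases, Lemmas \ref{Lstat}(a) and \ref{Lbound} bound all the solutions by a common $R$.

(i) By Lemma \ref{Lstat}(c), \eqref{almost} holds with $\eta=2V_R(\delta)$. The estimate follows from Lemma \ref{Lest} and \eqref{almost}. Any weak cluster point $v$ of $y_\delta-y$ satisfies $|v|_0=0$ and $I^\kappa Pv=0$, so $v=0$. If $H=\{0\}$, then $|\cdot|_0$ is equivalent to the norm of $Z_2$.

(ii) For small $\delta$, the perturbed energies are uniformly bounded on bounded sets and uniformly Lipschitz in time there. So the constant in Lemma \ref{Lkey} is independent of $\delta$, and $[1_QPy_\delta]_s\le c$. Enlarge $R$ so that it bounds all minimizers for the loads that occur. Then $y_\delta(t)$ is a $2V_R(\delta)$-minimizer for the unperturbed energy at $(t,g(t,z_\delta(t)))$. Apply Lemma \ref{Lcomp}. \eop

\section{An application}

We return to the contact model of \cite[Section 5]{W}, with a traction law that depends on the displacement of the loaded surface. An elastic body occupies a bounded Lipschitz domain $\Omega\subset\R^n$, $n=2,3$. Its boundary is divided into parts $\Sigma_1,\Sigma_2,\Sigma_3$ of positive measure. The subscripts $\nu$ and $\tau$ denote normal and tangential components.

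\begin{problem}\label{P1}
Find a displacement $\bm u$, a stress $\bm\sigma$ and a traction $\bm f_2$ such that
\begin{align*}
&\bm\sigma=\mathbb A\bm\varepsilon(\bm u),\quad\operatorname{Div}\bm\sigma+\bm f_0=\bm0&&\mbox{in }\Omega,\\
&\bm u=\bm0&&\mbox{on }\Sigma_1,\\
&\bm\sigma\bm\nu=\bm f_2,\quad{}^CD_0^\kappa\bm f_2=F(t,\bm f_2,\bm u|_{\Sigma_2})&&\mbox{on }\Sigma_2,\\
&\bm f_2(\tau_j^+)-\bm f_2(\tau_j^-)=\Theta_j(\bm f_2(\tau_j^-)),\quad\bm f_2(0)=\bm f_2^0&&\mbox{on }\Sigma_2,\\
&-\sigma_\nu\in\partial j_\nu(u_\nu),\quad-\bm\sigma_\tau\in\partial j_\tau(\bm u_\tau)&&\mbox{on }\Sigma_3.
\end{align*}
\end{problem}

Let $Z_2=\{\bm v\in H^1(\Omega;\R^n):\bm v=\bm0\mbox{ on }\Sigma_1\}$, with norm $\|\bm\varepsilon(\bm v)\|_{L^2}$. Put $Z_1=H=L^2(\Sigma_2;\R^n)$ and $Y=L^2(\Sigma_3;\R^n)$. The trace operators $P:Z_2\to H$ and $N:Z_2\to Y$ are compact. We make the following hypotheses.
\begin{itemize}
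\item[$\bm H(\mathbb A)$:] The tensor $\mathbb A$ is bounded, measurable and symmetric, with ellipticity constant $m_{\mathbb A}>0$.
\item[$\bm H(F)$:] The maps $F:Q\times H\times H\to H$, $\Theta_j:H\to H$ and $\bm f_0:Q\to L^2(\Omega;\R^n)$ are Lipschitz, and $\bm f_2^0\in H$.
\item[$\bm H(j)$:] Each $j\in\{j_\nu,j_\tau\}$ is measurable in $\bm x\in\Sigma_3$ and locally Lipschitz in $r$, with $j(\cdot,0)\in L^1(\Sigma_3)$. Every $\xi\in\partial j(\bm x,r)$ satisfies $|\xi|\le c(1+|r|)$ and $\xi\cdot r\ge-d_0|r|^2-c|r|$, where $d_0\ge0$ and $d_0\|N\|^2<m_{\mathbb A}$.
\end{itemize}
Hypothesis $\bm H(j)$ admits every bounded contact and friction law, including laws with downward jumps. A \emph{weak solution} is a pair $(\bm f_2,\bm u)\in\IC(Q;H)\times L^\infty(Q;Z_2)$ that satisfies the traction law in the form \eqref{int} and, for a.e.\ $t$ and all $\bm v\in Z_2$,
\begin{equation}\label{weak}
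\int_\Omega\mathbb A\bm\varepsilon(\bm u)\cdot\bm\varepsilon(\bm v)+\int_{\Sigma_3}\big(j_\nu^\circ(u_\nu;v_\nu)+j_\tau^\circ(\bm u_\tau;\bm v_\tau)\big)\ge\int_\Omega\bm f_0\cdot\bm v+\int_{\Sigma_2}\bm f_2\cdot\bm v.
\end{equation}

\subsection{Existence for the contact problem}

\begin{theorem}\label{T5}
Assume $\bm H(\mathbb A)$, $\bm H(F)$ and $\bm H(j)$. Suppose there are $b>0$ and $0\le l<b\sin(\kappa\pi/2)$ such that $p\mapsto F(t,z,p)-bp$ is $l$-Lipschitz for all $t$ and $z$. Then Problem \ref{P1} has a weak solution for which $\bm u(t)$ minimizes the total potential energy for a.e.\ $t$, and $\bm u|_{\Sigma_2}\in H^{(1-\kappa)/2}(0,T;H)$.
\end{theorem}
\pf Put $G(t,z)=z$ and
$$\Phi(t,\bm v)=\int_\Omega\big(\tfrac12\mathbb A\bm\varepsilon(\bm v)\cdot\bm\varepsilon(\bm v)-\bm f_0(t)\cdot\bm v\big),\qquad J(\bm w)=\int_{\Sigma_3}\big(j_\nu(w_\nu)+j_\tau(\bm w_\tau)\big).$$
Then (Hf), (HI), (HA), (HN) and (HE) hold. The growth bound makes $J$ Lipschitz on bounded subsets of $Y$, and Fatou's lemma gives
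\begin{equation}\label{fatou}
J^\circ(\bm w;\bm v)\le\int_{\Sigma_3}\big(j_\nu^\circ(w_\nu;v_\nu)+j_\tau^\circ(\bm w_\tau;\bm v_\tau)\big).
\end{equation}
This yields (HJ)(ii) and, with $\bm v=-\bm w$, (HJ)(iii) with $d_J=d_0$.

Condition (HS) holds with $B=bI$, $C=I$, $l_1=l$, $l_2=0$, $D=0$, $\lambda=0$ and $\varepsilon=b\sin(\kappa\pi/2)-l$. Since $P$ is compact, Theorem \ref{T2} applies without (HJ)(iv). By \eqref{fatou}, the solution it gives satisfies \eqref{weak}. \eop

\subsection{A convergence result for the contact problem}

\begin{theorem}
In the setting of Theorem \ref{T5}, let $j_{\nu\delta}$ and $j_{\tau\delta}$ satisfy $\bm H(j)$ with fixed constants. Suppose that $|j_{\nu\delta}-j_\nu|$ and $|j_{\tau\delta}-j_\tau|$ are at most $\overline V(\delta)(1+|r|^2)$, where $\overline V(\delta)\to0$. Let $(\bm f_{2\delta},\bm u_\delta)$ be the solutions constructed above. Every sequence $\delta\to0$ has a subsequence along which $\bm f_{2\delta}\to\bm f_2$ in $\IC(Q;H)$ and $\bm u_\delta|_{\Sigma_2}\to\bm u|_{\Sigma_2}$ in $L^2(Q;H)$. Here $(\bm f_2,\bm u)$ is an energy-minimizing weak solution of Problem \ref{P1}.
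\end{theorem}
\pf Integration over $\Sigma_3$ gives $V_R(\delta)\le c(1+R^2)\overline V(\delta)$. The $J_\delta$ do not depend on time, so (HE) holds uniformly in $\delta$. Apply Theorem \ref{T4}(ii) and \eqref{fatou}. \eop

\end{document}
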